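\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbf{C}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title{An elementary proof of the $\mathcal S$-procedure for problems with a joint numerical range constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen, Sheu and Xia gave an $\mathcal S$-procedure for minimizing a convex quadratic function over the convex joint numerical range of two quadratics, subject to linear inequalities. It reduces the optimal value to one SDP. Their proof invokes the separation theorem, the $\mathcal S$-lemma and the convex Farkas theorem. We replace all three by one short induction, in which each multiplier is either zero or a supremum of quotients. The original statement omits the constraint qualification that its Farkas step needs, and an example shows that it is false without one. We assume only that some feasible point lies in the relative interior of the joint range, which is weaker than Slater's condition and allows equality constraints. We also show that no qualification is needed if the certificate is restricted to the affine hull of the feasible set.
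\end{abstract}

\section{Introduction}

Let $f(x)=x^TPx+2p^Tx+p_0$ and $g(x)=x^TQx+2q^Tx+q_0$ be quadratic functions on $\R^n$, with $P,Q$ symmetric. Nguyen, Sheu and Xia \cite{NSX} introduced the problem
\[
{\rm (Po4)}\qquad
\begin{array}{rl}
v({\rm Po4})=\inf & F(z)=z^T\Theta z+\eta^Tz\\[2pt]
{\rm s.t.} & z_1a+z_2b\le c,\\[2pt]
 & z\in\C=\{(f(x),g(x))\mid x\in\R^n\},
\end{array}
\]
where $a,b,c\in\R^m$, $\eta\in\R^2$ and $\Theta$ is a symmetric $2\times2$ matrix. Its special cases include the following.
\begin{itemize}
\item[(i)] Minimizing $f$ subject to an inequality, an equality or an interval constraint on $g$.
\item[(ii)] (QSIC): minimizing $f^2+g^2$. This comes from a question of P\'olik and Terlaky \cite{PT} on the intersection of two quadrics.
\item[(iii)] (AQP): minimizing $|f|$, or equivalently $f^2$, subject to $g\le0$. This is due to Ye and Zhang \cite{YZ}.
\end{itemize}

The main theorem of \cite{NSX}, Theorem 1 there, is an $\mathcal S$-procedure. It says that every lower bound for (Po4) has a Lagrangian certificate, provided that
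\begin{gather}
\Theta\succeq0, \label{c1}\\
\C\text{ is convex}. \label{c2}
\end{gather}
The SDP formula for $v({\rm Po4})$, Theorem 3 there, follows at once.

One hypothesis must be restored. The proof in \cite{NSX} applies the convex Farkas theorem on $\C$ without checking a constraint qualification, and Example~\ref{ex} shows that both theorems are false as printed. We use the standard qualification for affine constraints:
\begin{equation}\label{c3}
\text{there is }\bar z\in\ri\C\text{ with }\bar z_1a+\bar z_2b\le c,
\end{equation}
where $\ri$ denotes the interior relative to the affine hull. No inequality in \eqref{c3} has to be strict. The instances that violate \eqref{c3} are covered by Theorem~\ref{th3}.

The argument of \cite{NSX} has three stages. It separates the feasible set from a sublevel set of $F$ by a line. It then applies the $\mathcal S$-lemma to $F$ and that line, and the convex Farkas theorem to that line and the linear constraints. The companion paper \cite[Theorem 7]{NSX2} treats (QSIC) by the first two stages. The general $\mathcal S$-procedure of De Lara and Hiriart-Urruty \cite{DH} needs just one separation, but it assumes strict feasibility and so excludes equality constraints. One could also quote the multiplier theorem of convex programming \cite[Theorems 21.2 and 28.2]{R}. That leaves the work to the separation theorem for a convex set and a polyhedron \cite[Theorem 20.2]{R}.

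The proof in Section 2 uses none of these results. It consists of one lemma, proved directly, and one substitution. The statement of the lemma is classical: it is the affine case of the multiplier theorem just mentioned. Its proof combines two known ideas. The induction is modelled on the algebraic proofs of the linear Farkas lemma by Gale \cite{G} and Bartl \cite{B}; see also \cite[Section 4]{DK}. The last multiplier is chosen as in the one-dimensional extension step of the Hahn--Banach theorem, which goes back to Helly.

Section 3 derives the SDP and treats the case where \eqref{c3} fails. Section 4 returns to (QSIC) and (AQP).

\section{The $\mathcal S$-procedure}

Fix $\gamma\in\R$. For $\alpha,\beta\in\R$ and $\mu\in\R^m_+$, write
\[
\mathcal L(x,z)=F(z)-\gamma+\alpha(f(x)-z_1)+\beta(g(x)-z_2)+\mu^T(z_1a+z_2b-c).
\]

\begin{theorem}\label{th1}
If \eqref{c1}, \eqref{c2} and \eqref{c3} hold, then ${\rm (G_1)}$ and ${\rm (G_2)}$ below are equivalent.
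\begin{itemize}
\item[${\rm (G_1)}$] $F(z)\ge\gamma$ for every $z\in\C$ with $z_1a+z_2b\le c$.
\item[${\rm (G_2)}$] There are $\alpha,\beta\in\R$ and $\mu\in\R^m_+$ such that $\mathcal L\ge0$ on $\R^n\times\R^2$.
\end{itemize}
\end{theorem}

The proof uses one elementary fact. If $K$ is convex, $w\in\ri K$ and $u\in K$, then the half-open segment $[w,u)$ lies in $\ri K$. To see this, shrink a relative ball about $w$ towards $u$.

\begin{lemma}\label{lem}
Let $K\subset\R^d$ be convex, let $\varphi:K\to\R$ be convex, and let $\ell_1,\dots,\ell_r$ be affine functions that are all nonpositive at some point $w\in\ri K$. If $\varphi\ge0$ on $K\cap\{\ell_1\le0,\dots,\ell_r\le0\}$, then there are $\lambda_1,\dots,\lambda_r\ge0$ such that $\varphi+\sum_i\lambda_i\ell_i\ge0$ on $K$.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Put $\ell=\ell_r$, and let $K_-$, $K_0$, $K_+$ be the parts of $K$ where $\ell$ is negative, zero and positive. If the hypothesis remains true without the last constraint, take $\lambda_r=0$ and apply induction. Otherwise there is a point
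\[
u\in K_+\quad\text{with}\quad\varphi(u)<0\quad\text{and}\quad\ell_i(u)\le0\ \ (i<r).
\]
Since $\ell(w)\le0<\ell(u)$, the segment $[w,u)$ contains a point $w'\in K_0$, and $\ell_i(w')\le0$ for $i<r$. This point lies in $\ri K$, hence also in $\ri K_0$. Induction, applied on $K_0$, gives $\lambda_1,\dots,\lambda_{r-1}\ge0$ such that
\[
\psi:=\varphi+\sum_{i<r}\lambda_i\ell_i\ge0\quad\text{on }K_0.
\]
The function $\psi$ is convex on all of $K$, and $\psi(u)<0$.

For $s\in K_+$ and $t\in K_-$, the point $\bigl(\ell(s)t-\ell(t)s\bigr)/\bigl(\ell(s)-\ell(t)\bigr)$ of $[s,t]$ lies in $K_0$. Convexity therefore gives $\ell(s)\psi(t)-\ell(t)\psi(s)\ge0$, that is,
\begin{equation}\label{slope}
-\frac{\psi(s)}{\ell(s)}\le-\frac{\psi(t)}{\ell(t)}.
\end{equation}
Let $\lambda_r$ be the supremum of the left side over $s\in K_+$. Taking $s=u$ shows that $\lambda_r>0$. Since $w'\in\ri K$, the set $K_-$ contains $w'+\varepsilon(w'-u)$ for small $\varepsilon>0$, so $\lambda_r$ is finite. As $\lambda_r$ lies between the two sides of \eqref{slope} for all $s$ and $t$, we have $\psi+\lambda_r\ell\ge0$ on $K_+$ and on $K_-$. On $K_0$ this is already known.
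\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
If ${\rm (G_2)}$ holds, putting $z=(f(x),g(x))$ gives ${\rm (G_1)}$. Conversely, assume ${\rm (G_1)}$. Apply Lemma~\ref{lem} with
\[
K=\C\times\R^2,\qquad \varphi(y,z)=F(z)-\gamma,\qquad w=(\bar z,\bar z),
\]
and the $m+4$ affine functions
\begin{equation}\label{list}
\pm(y_1-z_1),\qquad\pm(y_2-z_2),\qquad a_iz_1+b_iz_2-c_i\quad(1\le i\le m).
\end{equation}
Let $\alpha$ and $\beta$ be the differences of the multipliers in the first and second pairs, and let $\mu$ collect the other multipliers. Substituting $y=(f(x),g(x))$ gives ${\rm (G_2)}$.
\end{proof}

\begin{remark}\label{rem}
The set $\ri\C$ is nonempty, convex and dense in the convex set $\C$ \cite[Theorems 6.2 and 6.3]{R}. Hence, given \eqref{c2}, condition \eqref{c3} holds in each of the following cases:
\begin{itemize}
\item[(a)] $a=b=c=0$;
\item[(b)] Slater's condition holds, that is, $f(\hat x)a+g(\hat x)b<c$ for some $\hat x$;
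\item[(c)] the only constraint is $z_2=0$, and $g$ takes both signs.
\end{itemize}
\end{remark}

Examples 1 and 2 of \cite{NSX} show that neither \eqref{c1} nor \eqref{c2} can be dropped. The next example does the same for \eqref{c3}. Its pair of quadratics appears in \cite[Example 1]{NSX2}, where it illustrates an unattained infimum.

\begin{example}\label{ex}
Let $f(x)=x_1x_2-1$, $g(x)=x_1^2$ and $F(z)=z_1^2$, with the single constraint $z_2\le0$. Then
\[
\C=\{z\mid z_2>0\}\cup\{(-1,0)\},
\]
so \eqref{c1} and \eqref{c2} hold. The only feasible point is $(-1,0)$. Thus $v({\rm Po4})=1$, and ${\rm (G_1)}$ holds for all $\gamma\le1$. On the other hand, at $x=(\varepsilon,1/\varepsilon)$ and $z=(0,\varepsilon^2)$ we have
\[
\mathcal L(x,z)=\mu\varepsilon^2-\gamma.
\]
Letting $\varepsilon\to0$ shows that ${\rm (G_2)}$ fails for every $\gamma>0$. It holds for $\gamma=0$ with zero multipliers, so the SDP \eqref{sdp} below has value $0$ rather than $1$.
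\end{example}

\section{The optimal value of (Po4)}

\subsection{The SDP formula under condition \eqref{c3}}

Define
\[
M=\begin{pmatrix}
\Theta&0&\sigma\\
0&\alpha P+\beta Q&\alpha p+\beta q\\
\sigma^T&(\alpha p+\beta q)^T&\alpha p_0+\beta q_0-\mu^Tc-\gamma
\end{pmatrix},\qquad
\sigma=\frac12\begin{pmatrix}\eta_1+\mu^Ta-\alpha\\ \eta_2+\mu^Tb-\beta\end{pmatrix}.
\]

\begin{theorem}\label{th2}
If \eqref{c1}, \eqref{c2} and \eqref{c3} hold, then
\begin{equation}\label{sdp}
v({\rm Po4})=\sup\{\gamma\mid M\succeq0,\ \ \gamma,\alpha,\beta\in\R,\ \ \mu\in\R^m_+\},
\end{equation}
where $\sup\emptyset=-\infty$. The supremum is attained when it is finite.
\end{theorem}

\begin{proof}
We have $\mathcal L(x,z)=\xi^TM\xi$ for $\xi=(z^T,x^T,1)^T$. By scaling and continuity, $\mathcal L\ge0$ everywhere if and only if $M\succeq0$. By Theorem~\ref{th1}, the values of $\gamma$ feasible in \eqref{sdp} are therefore exactly the real numbers $\gamma\le v({\rm Po4})$.
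\end{proof}

\subsection{Removing condition \eqref{c3}}

Let $X=\{x\in\R^n\mid f(x)a+g(x)b\le c\}$ be the feasible set in the variable $x$, and let $\aff X$ be its affine hull. The following supplement to Theorem~\ref{th1} uses the facial reduction idea of Borwein and Wolkowicz \cite{BW}.

Here only, we need the supporting hyperplane theorem \cite[Theorem 11.6]{R}. It states that if a nonempty convex subset $D$ of a convex set $K$ misses $\ri K$, then some affine function vanishes on $D$, is nonnegative on $K$, and is not identically zero on $K$.

\begin{theorem}\label{th3}
Assume only \eqref{c1} and \eqref{c2}. Then ${\rm (G_1)}$ holds if and only if there are $\alpha,\beta\in\R$ and $\mu\in\R^m_+$ such that $\mathcal L\ge0$ on $(\aff X)\times\R^2$.
\end{theorem}

\begin{proof}
For the ``if'' part, take $x\in X$ and $z=(f(x),g(x))$. For the converse we may assume $X\ne\emptyset$. Consider the affine subspaces $V\supset X$ whose image $\C_V=\{(f(x),g(x))\mid x\in V\}$ is convex. By \eqref{c2}, $\R^n$ is one of them. Choose one of least dimension, and put $D=\{z\in\C_V\mid z_1a+z_2b\le c\}$.

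Suppose that $D$ misses $\ri\C_V$. Take an affine function $h$ that vanishes on $D$ and is nonnegative, but not identically zero, on $\C_V$. Then $h(f(x),g(x))$ is a nonnegative polynomial of degree at most two on $V$. It vanishes on $X$ but not on all of $V$. Its zero set in $V$ is therefore a proper affine subspace of $V$ containing $X$. The image of this subspace is the convex set $\C_V\cap\{h=0\}$, contrary to the choice of $V$.

Hence $D$ meets $\ri\C_V$. The proof of Theorem~\ref{th1}, with $\C_V$ in place of $\C$, gives multipliers for which $\mathcal L\ge0$ on $V\times\R^2$. Finally, $V\supset\aff X$.
\end{proof}

In particular, the statement printed in \cite{NSX} is true whenever $\aff X=\R^n$. For every other feasible instance, \eqref{sdp} is valid once $f$ and $g$ are written in affine coordinates on $\aff X$.

\section{Applications}

In this section $P$ and $Q$ are linearly independent, which is the case where \cite{NSX} uses the $\mathcal S$-procedure. By a theorem of Flores-Baz\'an and Opazo \cite[Theorem 4.16]{FO}, $\C$ is then convex.

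\subsection{Problem (QSIC)}

Here $F(z)=z_1^2+z_2^2$ and $a=b=c=0$. By Remark~\ref{rem}(a), formula \eqref{sdp} computes $\inf(f^2+g^2)$ with no further assumption, as asserted in \cite{NSX,NSX2}.

\subsection{Problem (AQP)}

Here $F(z)=z_1^2$ and the constraint is $z_2\le0$. If $g$ takes a negative value, then by Remark~\ref{rem}(b) formula \eqref{sdp} gives the square of $\inf\{|f(x)|\mid g(x)\le0\}$.

Otherwise $g\ge0$ everywhere. Then $X$ is either empty or equal to the affine subspace $\{x\mid Qx+q=0\}$, and in the latter case Theorem~\ref{th3} applies on that subspace. In Example~\ref{ex}, for instance, $X=\{x_1=0\}$. The choice $\gamma=1$, $\alpha=-2$, $\beta=\mu=0$ gives $\mathcal L=(z_1+1)^2$ on $X\times\R^2$, which certifies the true value.

\section{Conclusion and Discussion}

The $\mathcal S$-procedure for (Po4) follows from the convexity inequality along a segment, used at most once for each constraint in \eqref{list}. The proof of Theorem~\ref{th1} does not use that $F$, $f$ and $g$ are quadratic, or that $\C$ is planar. Under the analogue of \eqref{c3}, it applies to any convex $F:\R^k\to\R$ and any map $(f_1,\dots,f_k)$ with convex range. This includes the extension to $k$ quadratics noted at the end of \cite{NSX}. The quadratic structure is needed only to verify \eqref{c2}, to write ${\rm (G_2)}$ as a matrix inequality, and to make the zero set in the proof of Theorem~\ref{th3} affine.

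\end{document}
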